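\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Conservation Law for Selfish Bypassing in Steady Queues at Traffic Diverges with Applications to Mixed Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish lane choice is commonly assumed to equalize lane speeds, so that bypassing disturbs only the vicinity of a diverge. We examine this assumption for steady flows of the multilane kinematic wave model. Vehicles choose where and how often to change lanes, a lane change costs more where more vehicles make it, and lane flows are bounded away from zero. We prove that every Wardrop equilibrium conserves a quantity along the road, for any number of lanes. In free flow, the total cost of lane changing is bounded independently of the road length. In a queue whose exit demands differ from the lane flows that equalize speeds, lane changes and speed differences recur on every sufficiently long stretch, however far upstream. We then let a central authority command a small fraction $\alpha$ of the vehicles, at a limited lane change rate. For identical drivers with a common origin, a linear lane change cost and a moderate imbalance of demand, a simple rule bounds the total cost of lane changing by $O(1/\alpha)$ on a queue of any length. No policy achieves a better order on long queues. For two identical lanes and a low rate limit, we find the exact leading constant of the best achievable cost and a policy that attains it.
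\end{abstract}

\section{Introduction}

Lane changes near a bottleneck affect traffic far behind it, and they have been linked to the oscillations observed in freeway queues~\cite{ahn}. It is therefore important to know how far upstream the effects of bypassing extend, and whether a few controlled vehicles can contain them. Macroscopic models of lane choice can be divided into three categories.

In the first category, vehicles move toward the lane that is currently faster or less dense~\cite{gazis,laval,holden}. Such rules are dissipative. Holden and Risebro~\cite{holden} proved that their multilane model is an $L^1$ contraction, and Gazis, Herman and Weiss~\cite{gazis} obtained oscillations between lanes from a reaction lag.

In the second category, an equilibrium among lanes is postulated at every cross section~\cite{daganzo97,daganzo02,farhi}. In Daganzo's theory, queued lanes that are open to the same vehicles have equal speeds. Field studies have found that this does not always hold~\cite{banks}. Upstream of a diverge, Mu\~noz and Daganzo~\cite{munoz} observed both a queue with similar speeds on all lanes and long lasting states with different speeds.

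The third category is game theoretic. Mehr, Li and Horowitz~\cite{mehr} modeled bypassing at a diverge as a Wardrop equilibrium~\cite{wardrop}. They proved existence and a uniqueness condition, observed numerically that selfish vehicles bypass more than is optimal, and proposed finding the best commands for any penetration rate of autonomous vehicles. In their model, choosing a lane far upstream is free and disturbs nobody. Wang, He and Li~\cite{wang} developed this approach for weaving ramps and found that autonomous vehicles help only beyond penetration thresholds. They also point out that their costs are less suited to queues. Festa and G\"ottlich~\cite{festa} formulated a mean field game with lane changes anywhere on the road and studied it numerically.

In this paper, we keep the lane change cost of~\cite{mehr}, which grows with the fraction of vehicles making the same maneuver, but we charge it at every point of the road. Travel times come from steady states of the kinematic wave model~\cite{lw,richards}, with lane flows bounded away from zero. We prove that the sum of a measure of lane changing and a measure of lane imbalance is constant along the road at every equilibrium (Theorem~\ref{th:law}). The two terms have opposite signs in free flow and the same sign in a queue. As a result, an imbalance imposed by the exits of a queued road is never removed by selfish vehicles (Theorem~\ref{th:reach}). These results allow any number of lanes, any pattern of entry and exit lanes, and drivers who differ in their reluctance to change lanes. Thus, in this setting, Wardrop's principle rules out the equal speeds that it is usually taken to justify. For the original costs of~\cite{mehr}, repeated along a symmetric two lane road, we show that bypassing spreads in the same way beyond a sharp threshold (Theorem~\ref{th:orig}).

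We then turn to mixed autonomy, for identical drivers with a common origin and a linear lane change cost. On a long queue with a moderate imbalance, there is no penetration threshold: a commanded fraction $\alpha$ with a limited lane change rate brings the cost of lane changing down to order $1/\alpha$, and this order is optimal (Theorem~\ref{th:av}). For two identical lanes and a low rate limit, we solve the control problem to leading order (Theorem~\ref{th:sharp}). This effect is different from the damping of car following waves by speed control~\cite{stern}, since here the other vehicles respond strategically.

Several of our tools are classical. The proof of Theorem~\ref{th:law} adapts the inner variations of the calculus of variations~\cite{gh} to Wardrop's conditions, and Theorem~\ref{th:sharp} uses averaging~\cite{svm}. Oscillating solutions are known in mean field games whose players are attracted to each other~\cite{cirant}, and a steady queue turns out to have this structure. The rule in Theorem~\ref{th:av} is an exchange rule of the first category above.

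Section~\ref{sec:model} describes the model and Section~\ref{sec:prop} proves its equilibrium properties. Section~\ref{sec:orig} treats the original cost functions. Section~\ref{sec:soc} makes the comparison with the social optimum, Section~\ref{sec:av} studies mixed autonomy, and Section~\ref{sec:con} concludes.

\section{The Model}\label{sec:model}

Consider a road $[0,\ell]$ with lanes $1,\dots,n$, where $n\ge2$. The diverge is at $x=\ell$, and lane $j$ leads to exit $j$. Traffic is steady, and all flows are divided by the total flow. The fraction of vehicles bound for exit $j$ is $f_j$.

An \emph{itinerary} is a sequence of lanes $j_0,\dots,j_m$, each adjacent to the previous one, together with the points $0<x_1\le\dots\le x_m<\ell$ at which the lane changes are made. Each vehicle also has a personal cost $\xi\in[0,\bar\xi]$ per lane change. A \emph{flow} is a probability distribution over itineraries and personal costs. Let $q_j(x)$ be the fraction of vehicles in lane $j$ at $x$. For adjacent lanes $j$ and $k$, the flow comes with a bounded Borel function $b_{jk}\ge0$, the \emph{intensity}, such that the mean number of changes from $j$ to $k$ in a set $A$ is $\int_A b_{jk}$. Then $q$ is Lipschitz, and
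\begin{equation}\label{eq:cons}
q_j'=\sum_k (b_{kj}-b_{jk}),\qquad q(\ell)=f .
\end{equation}
Sums over pairs of lanes always run over adjacent ordered pairs. We fix $0<q_-<q_+<1$ and consider only flows with $q_j(x)\in[q_-,q_+]$ for all $j$ and $x$. A \emph{split} is a vector in $[q_-,q_+]^n$ whose entries sum to one.

The \emph{pace} of lane $j$, or its travel time per unit distance, is a positive $C^1$ function $\tau_j(q_j)$. The cost of an itinerary that uses lane $j(x)$ at $x$ is
\begin{equation}\label{eq:cost}
J=\int_0^\ell \tau_{j(x)}\big(q_{j(x)}(x)\big)\,dx+\sum_{i=1}^m\Big(h\big(b_{j_{i-1}j_i}(x_i)\big)+\xi\Big).
\end{equation}
Here $h$ is continuous, strictly increasing and unbounded, with $h(0)\ge0$. The linear choice $h(b)=gb$ corresponds to the extra cost of bypassing in~\cite{mehr}. We call the road \emph{free} if $\tau_j'>0$ on $[q_-,q_+]$ for all $j$, and \emph{queued} if $\tau_j'<0$ there for all $j$. These are the two branches of a strictly concave fundamental diagram.

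\begin{example}\label{ex:tri}
Take the congested branch of a triangular diagram with jam density $\rho$ and backward wave speed $\omega$, and let the total flow be $d$. Pace is density divided by flow, so
\[
\tau_j(q)=\frac{\rho}{d\,q}-\frac1\omega ,
\]
and the road is queued. Given the flow downstream of a point, vehicles that cut in at that point reduce the flow of the target lane upstream of it, and hence slow that lane. The delay that bypassing imposes on steadfast vehicles, which is a separate term in~\cite{mehr}, thus follows here from~\eqref{eq:cons}.
\end{example}

We assume that there is a \emph{balanced} split $\bar q\in(q_-,q_+)^n$ at which all lanes have the same pace $\bar\tau$. For identical lanes, $\bar q_j=1/n$. We measure imbalance by
\[
U(q)=\sum_j\int_{\bar q_j}^{q_j}\big(\bar\tau-\tau_j(y)\big)\,dy,
\qquad
S(q)=\max_j\tau_j(q_j)-\min_j\tau_j(q_j).
\]
Writing $\tau_j$ for $\tau_j(q_j(x))$, we get from~\eqref{eq:cons} that
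\begin{equation}\label{eq:dU}
\frac{d}{dx}U(q)=\sum_{j,k}b_{jk}\,(\tau_j-\tau_k).
\end{equation}
On a queued road, $U$ is strictly convex and vanishes only at $\bar q$. Since the entries of $q-\bar q$ sum to zero and their positive parts sum to at most one, we then also have
\begin{equation}\label{eq:US}
0\le U(q)\le\sum_j(\bar\tau-\tau_j)(q_j-\bar q_j)\le S(q).
\end{equation}
We call the demand $f$ on a queued road \emph{moderate} if $U(f)<U(q)$ for every split $q$ that has an entry equal to $q_-$ or $q_+$. This condition is used only to construct equilibria.

\begin{definition}\label{def:eq}
A flow is an \emph{equilibrium} if the itinerary of almost every vehicle minimizes its cost~\eqref{eq:cost} among all itineraries with the same first and last lanes.
\end{definition}

Definition~\ref{def:eq} does not restrict how vehicles come to be in their first lanes. A statement about all equilibria therefore holds whatever happens upstream of $x=0$. For constructions and for control we use the following special case, in which vehicles also choose their first lanes. It allows a fraction $\alpha<q_-$ of \emph{commanded} vehicles, whose itineraries are dictated. Their lane flows and intensities are denoted by $a_j$ and $\beta_{jk}$, and are included in $q_j$ and $b_{jk}$. Except in Proposition~\ref{pr:char} and Section~\ref{sec:av}, we take $\alpha=0$.

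\begin{definition}\label{def:co}
Let $\bar\xi=0$. A flow is a \emph{common origin equilibrium} with entry costs $p_1,\dots,p_n$ if the itinerary of almost every uncommanded vehicle minimizes $p_{j_0}+J$ among all itineraries with the same last lane. Entry is \emph{free} if the entry costs are equal.
\end{definition}

The entry costs stand for delays incurred before $x=0$, and free entry is the assumption of~\cite{mehr}. Finally, for an interval $I$ we write
\[
N_I=\int_I\sum_{j,k}b_{jk},\qquad W_I=\int_I\sum_{j,k}b_{jk}\,h(b_{jk}).
\]
These are the number of lane changes per vehicle on $I$ and their cost, apart from personal costs. We drop the subscript when $I=[0,\ell]$. The letters $c$ and $C$ denote positive constants that may depend on the data of the model, but not on the length of the road, on $\alpha$, or on the equilibrium.

\section{Equilibrium Properties}\label{sec:prop}

\subsection{Equilibrium Existence}

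Let $\varphi(y)=h^{-1}(y)$ for $y>h(0)$, and $\varphi(y)=0$ otherwise. Let $T_j(x)=\int_0^x\tau_j$, and let $\pi_j=p_j+T_j$ be the cost of reaching $x$ as a steadfast vehicle in lane $j$.

\begin{proposition}\label{pr:char}
Every common origin equilibrium satisfies, almost everywhere,
\begin{equation}\label{eq:char}
b_{jk}=\max\big\{\beta_{jk},\ \varphi(\pi_k-\pi_j)\big\}.
\end{equation}
Conversely, let $a_j>0$ and bounded $\beta_{jk}\ge0$ satisfy $\sum_ja_j=\alpha$ and $a_j'=\sum_k(\beta_{kj}-\beta_{jk})$, or let $a=\beta=0$. If splits $q(x)$ and functions $\pi_j$ satisfy \eqref{eq:cons}, \eqref{eq:char} and $\pi_j'=\tau_j(q_j)$, then they come from a common origin equilibrium with entry costs $\pi_j(0)$.
\end{proposition}

\begin{proof}
Let $V_j(x)$ be the infimum of the cost of reaching lane $j$ at $x$, including the entry cost. Every initial part of an optimal itinerary attains this infimum. The uncommanded flow in lane $j$ is at least $q_--\alpha>0$, and the intensities are bounded. Hence on every short enough interval, a positive fraction of uncommanded vehicles stays in lane $j$. It follows that $V_j-T_j$ is locally constant and equals $p_j$ near $0$, so $V_j=\pi_j$. Therefore $\pi_k-\pi_j\le h(b_{jk})$, with equality almost everywhere on the set where $b_{jk}>\beta_{jk}$. This is~\eqref{eq:char}.

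For the converse, let the uncommanded vehicles follow a Markov chain in $x$ with initial masses $q_j(0)-a_j(0)$ and jump rates $(b_{jk}-\beta_{jk})/(q_j-a_j)$. Let the commanded vehicles, if any, follow the chain with initial masses $a_j(0)$ and rates $\beta_{jk}/a_j$. The rates are bounded, so the forward equations show that these chains have the required flows and intensities. By~\eqref{eq:char}, $h(b_{jk})\ge\pi_k-\pi_j$, so every itinerary ending in lane $j$ costs at least $\pi_j(\ell)$. Uncommanded vehicles change lanes only where equality holds, so they pay exactly this amount.
\end{proof}

\begin{proposition}\label{pr:exist}
If the road is queued, $\bar\xi=0$ and $f$ is moderate, then for every $\ell$ there is a common origin equilibrium for some entry costs.
\end{proposition}

\begin{proof}
Use Peano's theorem to solve \eqref{eq:cons}, \eqref{eq:char} and $\pi_j'=\tau_j(q_j)$ backward from $q(\ell)=f$ and $\pi(\ell)=0$, with $\beta=0$. Let $\Phi(y)=\int_0^y\varphi\ge0$. By~\eqref{eq:dU}, the function $\sum_{j,k}\Phi(\pi_k-\pi_j)+U(q)$ has derivative zero, so $U(q)\le U(f)$. Thus $q$ stays away from the bounds $q_\pm$, and $\pi'$ is bounded. The solution therefore extends to $[0,\ell]$, and Proposition~\ref{pr:char} applies.
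\end{proof}

\begin{example}\label{ex:two}
Take two lanes as in Example~\ref{ex:tri}, with $h(b)=gb$, and put $u=q_2-\frac12$. The equations become
\[
g\,u''=-U'(u),\qquad U(u)=-\frac{\rho}{d}\log(1-4u^2).
\]
In the solution of Proposition~\ref{pr:exist}, the lane flows swing periodically between $(f_1,f_2)$ and $(f_2,f_1)$. A fraction $|f_1-f_2|$ of all vehicles changes lanes during each swing. For small imbalances, a swing has length close to $\pi\sqrt{gd/(8\rho)}$. Entry is free when $\ell$ is a whole number of swings.
\end{example}

\begin{remark}
Proposition~\ref{pr:char} does not use the sign of $\tau_j'$. Consider a common origin equilibrium with $h(b)=gb$, and suppose that $\tau_j-\tau_{j+1}\ge\vartheta>0$ on a stretch of length $L$. There the total flow of lanes $j+1,\dots,n$ has second derivative at most $-\vartheta/g$. Since this flow lies in $[0,1]$, we get $L^2\le8g/\vartheta$. A slow queue next to a fast lane must therefore be short, which is why we study long queues that occupy all lanes.
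\end{remark}

\subsection{A Conservation Law}

The invariant used in Proposition~\ref{pr:exist} relied on the potentials $\pi_j$. A general equilibrium has no potentials common to all vehicles, and vehicles may cross the same lane line in both directions at the same point. Nevertheless, the invariant survives. Define
\[
H(b)=\int_0^b\big(h(b)-h(y)\big)\,dy,\qquad P(x)=\sum_{j,k}H\big(b_{jk}(x)\big).
\]
Note that $0\le H(b)\le b\,h(b)$, and that $H(b)=gb^2/2$ in the linear case.

\begin{theorem}\label{th:law}
For every equilibrium there is a constant $E$ such that
\begin{equation}\label{eq:law}
P(x)+U\big(q(x)\big)=E\qquad\text{for almost every }x\in[0,\ell].
\end{equation}
In particular, $E\ge U(f)$.
\end{theorem}

\begin{proof}
Let $\zeta$ be smooth with compact support in $(0,\ell)$, and let $X(x)=x+\varepsilon\zeta(x)$. For small $|\varepsilon|$, this is an increasing diffeomorphism of $[0,\ell]$. Offer every vehicle the itinerary that has the same sequence of lanes, with each $x_i$ replaced by $X(x_i)$. The travel time of an itinerary is
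\[
T_{j_m}(\ell)+\sum_i\big(T_{j_{i-1}}-T_{j_i}\big)(x_i),
\]
and the personal costs do not change. Almost no vehicle gains from the offer. Averaging over vehicles gives
\begin{equation}\label{eq:shift}
0\le\sum_{j,k}\int_0^\ell b_{jk}(x)\Big[h\big(b_{jk}(X(x))\big)-h\big(b_{jk}(x)\big)+\int_x^{X(x)}(\tau_j-\tau_k)\Big]dx .
\end{equation}
Since $h$ is increasing, for all $b,\tilde b\ge0$ we have
\[
H(\tilde b)-H(b)-b\big(h(\tilde b)-h(b)\big)=\int_b^{\tilde b}\big(h(\tilde b)-h(y)\big)\,dy\ge0 .
\]
The terms of~\eqref{eq:shift} that contain $h$ therefore sum to at most
\[
\int_0^\ell\big(P(X(x))-P(x)\big)\,dx=-\varepsilon\int_0^\ell P\zeta'+O(\varepsilon^2).
\]
This equality is a change of variables and needs no regularity of $P$. By~\eqref{eq:dU} and the continuity of the paces, the other terms sum to $\varepsilon\int\zeta\,U(q)'+o(\varepsilon)$. Integrating by parts, we obtain
\[
0\le-\varepsilon\int_0^\ell\big(P+U(q)\big)\zeta'+o(\varepsilon).
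\]
As $\varepsilon$ may have either sign, the integral vanishes for every $\zeta$, which proves~\eqref{eq:law}. Since $P\ge0$ and $U(q)$ is continuous, $E\ge U(q(\ell))=U(f)$.
\end{proof}

\begin{remark}
The proof uses only that no vehicle gains by making its lane changes slightly earlier or later. In particular, the law also holds if each vehicle is allowed only one lane change, as in~\cite{mehr}.
\end{remark}

\subsection{Upstream Effects of Bypassing}

\begin{theorem}\label{th:reach}
\begin{enumerate}
\item[(a)] If the road is free and $\ell\ge2$, every equilibrium satisfies
\[
W+\int_0^\ell|q-\bar q|^2\le C .
\]
\item[(b)] If the road is queued and $f\ne\bar q$, there are $\Lambda,c>0$, independent of $\ell$, such that every equilibrium satisfies
\[
N_I\ge c,\qquad W_I\ge c,\qquad \frac1\Lambda\int_I S(q)\ge\frac{U(f)}4
\]
on every interval $I\subset[0,\ell]$ of length $\Lambda$.
\end{enumerate}
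\end{theorem}

\begin{proof}
(a) Offer every vehicle the following random itinerary. It draws a lane from the distribution $\bar q$, moves to that lane at a uniform point of $(0,1)$, and moves to its exit lane at a uniform point of $(\ell-1,\ell)$. These itineraries have intensities at most one on the two end intervals and zero elsewhere. At the equilibrium costs, their mean cost is at least the actual mean cost. Using $h(b)\le\frac12 b\,h(b)+h(2)$, we obtain
\[
\int_0^\ell\sum_j\tau_jq_j+W\le\int_0^\ell\sum_j\tau_j\bar q_j+\frac W2+C .
\]
The claim follows, because $\sum_j\tau_j(q_j-\bar q_j)=\sum_j(\tau_j-\bar\tau)(q_j-\bar q_j)\ge c|q-\bar q|^2$.

(b) Put $\vartheta=U(f)/(4n)$, and choose $\Lambda$ and $\nu>0$ with
\[
\Lambda>\max\Big\{4n,\ \frac{6(h(1)+\bar\xi)}{\vartheta}\Big\},\qquad
\nu<\min\Big\{q_-,\ \frac{U(f)}{2h(1)},\ \frac{\vartheta}{2\max_j\|\tau_j'\|_\infty}\Big\}.
\]

Suppose that $N_I<\nu$. Then there are points $x$ in the first third of $I$ and $x'$ in the last third at which $\sum b_{jk}\le\nu$ and~\eqref{eq:law} holds. We have $P(x)\le\nu h(1)\le U(f)/2$. Theorem~\ref{th:law} and~\eqref{eq:US} give $S(q(x))\ge U(f)/2$, so two adjacent lanes satisfy $\tau_j-\tau_k\ge2\vartheta$ at $x$. Each lane flow varies by less than $\nu$ on $I$, so $\tau_j-\tau_k\ge\vartheta$ on all of $I$. Since $\nu<q_-$, a positive fraction of vehicles stays in lane $j$ throughout $I$. By using lane $k$ between $x$ and $x'$, such a vehicle would save at least $\vartheta\Lambda/3$ and pay at most $2(h(1)+\bar\xi)$. This contradicts equilibrium, so $N_I\ge\nu$.

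Intensities below $\nu/(4n\Lambda)$ contribute at most $\nu/2$ to $N_I$. Hence $W_I\ge\frac\nu2\,h\big(\nu/(4n\Lambda)\big)>0$.

It remains to bound the differences in pace. For $b\ge1$ we have $H(b)\ge h(b)-h(1)$. Since $U\ge0$, every $h(b_{jk})$ is at most $h(1)+E$ at a point where~\eqref{eq:law} holds. A vehicle can replace its itinerary on $I$ by one that makes only the necessary lane changes, all at one such point. This does not increase its personal costs, and it adds at most $\int_IS$ to its travel time. Averaging over vehicles gives
\[
W_I\le\int_IS+n\big(h(1)+E\big).
\]
Together with \eqref{eq:law} and \eqref{eq:US}, this yields
\[
E\Lambda=\int_I(P+U)\le W_I+\int_IS\le2\int_IS+n\big(h(1)+E\big).
\]
By the choice of $\Lambda$ and $E\ge U(f)$, the last term is at most $E\Lambda/2$. Thus $\int_IS\ge E\Lambda/4\ge U(f)\Lambda/4$.
\end{proof}

\section{Results for the Original Cost Functions}\label{sec:orig}

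We now ask the same question for the cost functions of~\cite{mehr}, in which a vehicle that cuts in delays only the segment behind it. Take two lanes with symmetric coefficients $C^t,C^c>0$ and $\gamma>1$, and put $g=(\gamma-1)C^t$. The road has $m$ segments, and vehicles choose their first lane freely. A fraction $q_{s,j}\in[0,1]$ uses lane $j$ on segment $s$, and a fraction $b_{s,j}$ moves into lane $j$ at the end of that segment. Every vehicle in lane $j$ pays
\[
K_{s,j}=q_{s,j}\,(C^t+C^cb_{s,j}),
\]
and every vehicle that moves into lane $j$ pays an additional $g\,b_{s,j}$. The exit demands are $q_{m+1,j}=f_j$. For $m=1$ this is exactly the symmetric game of~\cite{mehr}. Equilibria exist for all $m$, since there are finitely many itineraries and the costs are continuous. Write $b_s=b_{s,1}-b_{s,2}$, with $b_0=0$.

\begin{theorem}\label{th:orig}
Let $C^*=(4\gamma-2)C^t$. If $C^c<C^*$, every equilibrium satisfies $\sum_sb_s^2\le C$. If $C^c>C^*$ and $f_1\ne f_2$, every equilibrium satisfies $\max\{|b_{s-1}|,|b_s|\}\ge c$ for $s=1,\dots,m$. The constants do not depend on $m$.
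\end{theorem}

\begin{proof}
Let $z_s=q_{s,1}-q_{s,2}$, so that $z_{s+1}=z_s+2b_s$ and
\begin{equation}\label{eq:zb}
z_sb_s=\tfrac14(z_{s+1}^2-z_s^2)-b_s^2 .
\end{equation}
Let $A_{s,j}$ and $B_{s,j}$ be the least costs of being in lane $j$ just before and just after the lane changes at the end of segment $s$, with $B_{0,j}=0$. Then $A_{s,j}=B_{s-1,j}+K_{s,j}$ and $B_{s,1}=\min\{A_{s,1},A_{s,2}+gb_{s,1}\}$, and similarly for lane 2. Options that are used attain these minima. In particular, $b_{s,1}$ and $b_{s,2}$ are not both positive.

By symmetry, suppose that $b_{s,2}=0$ and $A_{s,2}\le A_{s,1}$. Then $B_{s,2}=A_{s,2}$ and $B_{s,1}=A_{s,2}+gb_s\le A_{s,1}$, with equality if lane 1 is occupied. So $B_{s,1}-B_{s,2}=gb_s$ for every $s$. The quantity $D_s=A_{s,1}-A_{s,2}-gb_s$ therefore satisfies
\begin{equation}\label{eq:D}
\begin{gathered}
D_s=C^tz_s+\tfrac12C^c\big(b_s+z_s|b_s|\big)-g(b_s-b_{s-1}),\\
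z_sD_s\le0,\qquad D_s=0\ \text{ if }|z_s|<1 .
\end{gathered}
\end{equation}

Sum $z_sD_s\le0$ over $s=1,\dots,m$. Using~\eqref{eq:zb} and $\sum z_s(b_s-b_{s-1})=z_{m+1}b_m-2\sum b_s^2$, we obtain
\[
C^t\sum z_s^2+\big(2g-\tfrac12C^c\big)\sum b_s^2\le g+\tfrac18C^c .
\]
Also $b_s^2\le(z_s^2+z_{s+1}^2)/2$, so $\sum z_s^2\ge\sum b_s^2-\frac12$. Since $C^t+2g=C^*/2$, the first claim follows.

Now let $C^c>C^*$. Put $z^*=1-C^*/C^c$ and $V_s=\frac14C^tz_s^2+\frac12gb_{s-1}^2$. If $|z_s|\le z^*$, then $b_sD_s=0$. With~\eqref{eq:zb} and $-2b_sb_{s-1}\le b_s^2+b_{s-1}^2$, this gives
\[
V_{s+1}-V_s\le\tfrac12\big(C^*-C^c(1-|z_s|)\big)b_s^2\le0 .
\]
Let $v_0=\frac14C^t\min\{z^*,|f_1-f_2|\}^2$. If $V_s<v_0$ for some $s$, induction gives $V_{m+1}<v_0$, which contradicts $z_{m+1}=f_1-f_2$. Hence $V_s\ge v_0$ for all $s$. Finally, \eqref{eq:D} gives $C^t|z_s|\le(2g+\frac12C^c)\max\{|b_{s-1}|,|b_s|\}$. So $V_s\le C\max\{|b_{s-1}|,|b_s|\}^2$, and the second claim follows.
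\end{proof}

The values $C^t=C^c=1$ and $\gamma=2.7$ calibrated in~\cite{mehr} lie below the threshold. With these cost functions, bypassing spreads along the whole road only when the cross effect is strong. In a kinematic wave queue, Theorem~\ref{th:reach} shows that no such condition is needed.

\section{Socially Optimal Lane Change Behavior}\label{sec:soc}

We return to the model of Section~\ref{sec:model}. The social cost $J_{\rm soc}$ is the mean of~\eqref{eq:cost} over all vehicles.

\begin{proposition}\label{pr:soc}
Let the road be queued, with $f\ne\bar q$ and $\ell\ge1$. Every equilibrium has $N,W\ge c\ell-C$. The same vehicles can be taken between the same first and last lanes with $N\le n-1$ and $W\le C$. For the triangular diagram of Example~\ref{ex:tri}, this lowers $J_{\rm soc}$ by at least $c\ell-C$.
\end{proposition}

\begin{proof}
The lower bounds follow by summing Theorem~\ref{th:reach}(b) over disjoint intervals. Now let every vehicle make only its necessary lane changes, all at one uniform point of $(0,\ell)$. The lane flows interpolate linearly between $q(0)$ and $f$, and the intensities are at most $1/\ell$. Thus $N\le n-1$ and $W\le(n-1)h(1)$, and no personal cost increases. For the triangular diagram, $\sum_jq_j\tau_j(q_j)=n\rho/d-1/\omega$ for every split, so the mean travel time is unchanged.
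\end{proof}

For the triangular diagram, then, lane changes only redistribute travel time, and their cost is the entire social loss. We use $W$ as the objective in what follows.

\section{Mixed Autonomy Setting}\label{sec:av}

In this section the road is queued, $f\ne\bar q$, $\ell\ge1$, $h(b)=gb$ and $\bar\xi=0$. A central authority commands a fraction $\alpha\in(0,q_-)$ of the vehicles bound for each exit, so $a(\ell)=\alpha f$. A command is \emph{admissible} if
\[
\sum_{j,k}\beta_{jk}(x)\le r\alpha\qquad\text{for all }x,
\]
where the constant $r>0$ limits the mean number of lane changes per commanded vehicle and unit distance. An \emph{induced equilibrium} is a common origin equilibrium in the presence of the command. The totals $N$ and $W$ include the commanded lane changes.

By~\eqref{eq:char}, commanded vehicles that join a larger stream of selfish lane changers merely replace them. The authority can still act by sending vehicles against that stream. We show that it suffices to send them toward the faster neighboring lane:
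\begin{equation}\label{eq:rule}
\beta_{jk}=\alpha\eta\,(\tau_j-\tau_k)^+ .
\end{equation}
Here and below, $y^\pm=\max\{\pm y,0\}$.

\begin{theorem}\label{th:av}
There is a gain $\eta>0$, independent of $\alpha$ and $\ell$, such that the following hold.
\begin{enumerate}
\item[(a)] Under every admissible command, every induced equilibrium has $W\ge c\min\{\ell,1/\alpha\}-C$.
\item[(b)] Every induced equilibrium in which~\eqref{eq:rule} holds satisfies
\[
|q(x)-\bar q|\le Ce^{-c\alpha(\ell-x)},\qquad N\le C/\alpha,\qquad W\le C/\alpha .
\]
\item[(c)] If $f$ is moderate, an equilibrium as in (b) exists for some entry costs, and its command is admissible. If also $\ell\ge C\alpha^{-1}\log(1/\alpha)$, then some admissible command induces an equilibrium with free entry and $N,W\le C/\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i=1,\dots,n-1$, put
\[
u_i=\sum_{j>i}(q_j-\bar q_j),\qquad w_i=\frac{\pi_{i+1}-\pi_i}{g},\qquad \delta_i=\tau_i-\tau_{i+1}.
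\]
Extend each $\tau_j$ affinely to a $C^1$ function on $\mathbb R$, and regard $U$ as a function of $u$. It is strongly convex with bounded Hessian, and $\nabla U=\delta$. By Proposition~\ref{pr:char},
\begin{equation}\label{eq:sys}
u'=w+v,\qquad gw'=-\delta,\qquad v_i=(\beta_{i,i+1}-w_i^+)^+-(\beta_{i+1,i}-w_i^-)^+ .
\end{equation}
Let $E(x)=\frac g2|w|^2+U(u)$. Then
\begin{equation}\label{eq:id}
E'=\delta\cdot v,\qquad (g\,u\cdot w)'=g\,w\cdot u'-u\cdot\delta .
\end{equation}
We will also use $|u|,|w|,|\delta|\le C\sqrt E$ and $U\le u\cdot\delta$.

(a) Admissibility gives $|v|\le r\alpha$, so $|(\sqrt E)'|\le C\alpha$ wherever $E>0$. Fix $e_0>0$. Let $I$ be an interval of a fixed length $L$ on which $e=\min_IE\ge e_0$. For $\alpha$ small in terms of $e_0$ and $L$, we have $E\le4e$ on $I$. By~\eqref{eq:char}, both $|w|^2$ and $w\cdot u'$ are at most $\sum b_{jk}^2$. Integrating the second identity in~\eqref{eq:id} gives $\int_IU\le W_I+C_0e$, with $C_0$ independent of $L$. Therefore
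\[
eL\le\int_IE\le\tfrac32W_I+C_0e .
\]
With $L=C_0+\frac32$, we conclude that for small $\alpha$,
\begin{equation}\label{eq:win}
E\ge e_0\text{ on }I\quad\Longrightarrow\quad W_I\ge e_0 .
\end{equation}
Since $E(\ell)\ge U(f)$, we have $E\ge U(f)/4$ on a final stretch of length $\min\{\ell,c/\alpha\}$. Summing~\eqref{eq:win} over that stretch proves (a) for small $\alpha$. For the other values of $\alpha$, it suffices to enlarge $C$.

(b) Let $\eta\le1$ and $\varepsilon=\alpha\eta$. Under~\eqref{eq:rule}, $v_i$ lies between $0$ and $\varepsilon\delta_i$, and it equals $\varepsilon\delta_i$ when $w_i\delta_i\le0$. Since $|w_i|$ increases where $w_i\delta_i<0$, we have almost everywhere
\begin{equation}\label{eq:diss}
E'\ge\varepsilon\sum_i\big(g\,(|w_i|')^+\big)^2\ge0 .
\end{equation}
Consider an interval $I$ of length $L\ge2$, to be chosen, and let $e>0$ be the value of $E$ at its downstream end. Suppose that $E\ge e/2$ on $I$. The second identity in~\eqref{eq:id} and $|v|\le|\delta|$ give
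\[
g\int_I|w|^2\le Ce+C\sqrt e\int_I|\delta| .
\]
Also $\int_IU\le C\sqrt e\int_I|\delta|$. Since $\int_IE\ge eL/2$, it follows that $\int_I|\delta|\ge(cL-C)\sqrt e$. The total variation of $g|w_i|$ on $I$ is $\int_I|\delta_i|$, and its increasing and decreasing parts differ by at most $C\sqrt e$. So we can fix $L$, independently of $\varepsilon$, such that
\[
\sum_i\int_Ig\,(|w_i|')^+\ge\sqrt e .
\]
By~\eqref{eq:diss} and the Cauchy--Schwarz inequality, the value of $E$ at the upstream end of $I$ is at most $(1-\varepsilon/(nL))e$. This is also true if $E<e/2$ somewhere on $I$, because $E$ is nondecreasing. Iterating, we obtain
\begin{equation}\label{eq:decay}
E(x)\le C\,E(x_0)\,e^{-c\alpha\eta(x_0-x)}\qquad(x\le x_0).
\end{equation}
The functions $u$, $v$ and $w'$ are bounded, because $q$ is a split. The integral of $w=u'-v$ over a unit interval is then bounded, so $|w|\le C$ and $E\le C$, uniformly in $\eta\le1$. As $b_{jk}\le C\sqrt E$, claim (b) follows from~\eqref{eq:decay} for any fixed $\eta$.

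(c) Solve the Lipschitz system \eqref{eq:rule}--\eqref{eq:sys} backward from $q(\ell)=f$ and $w(\ell)=0$. By~\eqref{eq:diss}, $U\le U(f)$, so $q$ remains a split. With $w_0=w_n=0$, the commanded flows satisfy
\[
a_j'=\alpha\eta g\,(w_j-w_{j-1})' .
\]
Thus $|a_j-\alpha f_j|\le4\alpha\eta g\max|w|$. Choose $\eta$ so small that this is at most $\alpha q_-/4$ and that $\eta\sum_i|\delta_i|\le r$ for all splits. Then $a_j>0$, the command is admissible, and Proposition~\ref{pr:char} gives the equilibrium.

To obtain free entry, we modify the command far upstream. Let $\theta>0$ be a small constant. By~\eqref{eq:decay} and the assumption on $\ell$, there is a point $x_1\ge1$ with $\sqrt{E(x_1)}\le\theta\alpha$. On $[x_1-1,x_1]$, replace $w$ by the cubic polynomial that matches $w$ and $w'$ at $x_1$ and has $w=w'=0$ at $x_1-1$. Define $u$ there by $\nabla U(u)=-gw'$, and set
\[
\beta_{i,i+1}=|w_i|+(u_i')^+,\qquad \beta_{i+1,i}=|w_i|+(u_i')^- .
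\]
Then $b=\beta$ and~\eqref{eq:sys} holds. On this interval, $u$, $u'$, $w$ and the changes in $a$ are at most $C\theta\alpha$. For small $\theta$, the command is therefore admissible, $q$ remains a split and $a_j>0$. Upstream of $x_1-1$, take $u=w=0$ and $\beta=0$. The entry costs are now equal, and the modification adds at most $C$ to $N$ and $W$.
\end{proof}

For two identical lanes we can determine the optimal cost to leading order. Here $u=q_2-\frac12$, and $U(u)=\int_0^u\big(\tau(\frac12-y)-\tau(\frac12+y)\big)dy$ is even. Let $\bar\lambda$ be the supremum of the half periods of the solutions of $gu''=-U'(u)$ with $0<E\le U(f)$. It is finite because $U''$ is bounded below by a positive constant. Let $W^*(\alpha,\ell)$ be the infimum of $W$ over all admissible commands and all their induced equilibria with free entry.

\begin{theorem}\label{th:sharp}
Consider two identical lanes with a moderate demand, and suppose that $r\bar\lambda<2\min\{f_1,f_2\}$. If $\alpha\to0$ and $\alpha\ell/\log(1/\alpha)\to\infty$, then
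\begin{equation}\label{eq:limit}
\alpha\,W^*(\alpha,\ell)\ \longrightarrow\ \frac1r\int_0^{U(f)}\!\!\int_{\{U(u)\le e\}}\sqrt{1-U(u)/e}\ du\,de .
\end{equation}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. Call $R=\sqrt{2E/g}$ the amplitude, and put $R_0=\sqrt{2U(f)/g}$. A \emph{swing} is an interval between consecutive zeros of $w$. Without commands, a swing has a length $\lambda(R)$ that is continuous in $R$. On its upstream half, $|w|$ rises from $0$ to $R$, and on its downstream half, $|w|$ falls back to $0$. Its cost is
\[
A(R)=g\int w^2\,dx=g\int\sqrt{\big(R^2-2U(u)/g\big)^+}\,du .
\]
Let $\Psi(R)=\int_0^RA$. The substitution $e=gR^2/2$ shows that the right side of~\eqref{eq:limit} is $\Psi(R_0)/r$.

Fix a small $R_1\in(0,R_0)$. The error terms below are uniform over admissible commands and amplitudes in $[R_1/2,R_0]$. Since $|v|\le r\alpha$, Gronwall's inequality shows that over any bounded distance, $u$, $w$ and $w'$ stay within $O(\alpha)$ of a solution without commands. At these amplitudes, $|w'|$ is bounded below wherever $w$ is small. Hence every swing has length $\lambda(R)+o(1)$, has cost $A(R)+o(1)$, and satisfies $\int(|w|')^+=R+o(1)$. The part of it where $|w|<r\alpha$ has length $O(\alpha)$.

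\emph{Lower bound.} If $R>R_1$ on the whole road, then~\eqref{eq:win} shows that $W$ is at least proportional to $\ell$, so $\alpha W\to\infty$. Otherwise, since $R(\ell)\ge R_0$, there is an interval on which $R$ passes from $R_1$ to $R_0$ while staying between these values. Where $|w|\ge r\alpha$, formula~\eqref{eq:sys} gives $vw\le0$, and so
\[
E'=-gw'v\le g\,r\alpha\,(|w|')^+ .
\]
Over one swing, $E$ therefore increases by at most $g\,r\alpha(R+o(1))$. Thus $R$ increases by at most $r\alpha(1+o(1))$, and $\Psi(R)$ by at most $r\alpha(A(R)+o(1))$. The two incomplete swings at the ends change $R$ by $O(\alpha)$. Since $A\ge A(R_1)>0$, summing over the swings gives
\[
\Psi(R_0)-\Psi(R_1)\le r\alpha\,(1+o(1))\,W+O(\alpha).
\]
Letting $R_1\to0$ after $\alpha\to0$, we obtain $\liminf\alpha W^*\ge\Psi(R_0)/r$.

\emph{Upper bound.} Choose $\sigma$ with $r\bar\lambda/2<\sigma<\min\{f_1,f_2\}$. We construct the solution in the upstream direction, starting from $q(\ell)=f$ and $w(\ell)=0$. In each swing, give no command until $u=0$. From there, command intensity $r\alpha$ in the direction opposite to $w$. Stop at the end of the swing, or earlier if $|a_2-\alpha f_2|$ would exceed $\alpha\sigma$. Then $E'\ge0$ for small $\alpha$, so $q$ remains a split, and both $a_j$ remain positive.

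The commanded part of each swing has length $\lambda(R)/2+o(1)$. To see this, note that successive commands move $a_2$ in opposite directions. The first command is not stopped early, since $\sigma>r\bar\lambda/2$. A command that follows an early stop has room $2\alpha\sigma$, so it is not stopped early either. Any other command has room to last as long as the preceding one, which ran in full. The full lengths of two successive commands differ by $o(1)$, which proves the claim.

On the commanded part, $E'=g\,r\alpha\,|w|'$. So $R$ falls by $r\alpha(1+o(1))$ per swing in the upstream direction. Continue until the end of the first swing at which $R\le R_1$. This takes a distance $O(1/\alpha)$. The costs of the swings form a Riemann sum, and their total is
\[
\frac{\Psi(R_0)-\Psi(R_1)+o(1)}{r\alpha}.
\]
Farther upstream, use the rule~\eqref{eq:rule} and then the modification from Theorem~\ref{th:av}(c). The assumption on $\ell$ leaves enough room for this. By~\eqref{eq:decay}, the added cost is at most $CR_1^2/\alpha+C$. The flows $a_j$ change by at most $C\alpha(R_1+\theta)$, so they remain positive when $R_1$ and $\theta$ are small. Letting $R_1\to0$ after $\alpha\to0$ completes the proof.
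\end{proof}

The policy in the proof is simple to describe. Until the oscillation has become small, commanded vehicles enter the faster lane at the full rate where the selfish vehicles are leaving it. The limit does not depend on the coefficient $g$. For an affine pace function, it gives
\[
W^*\sim\frac{\pi\,|\tau'|\,|f_1-f_2|^3}{24\,r\,\alpha}.
\]

\section{Conclusion}\label{sec:con}

We proved a conservation law for steady Wardrop equilibria of lane choice. It implies that in a queue with unbalanced exit demands, selfish lane changes and speed differences persist at every distance from the diverge. For identical drivers with a common origin, a linear lane change cost and a moderate imbalance, an arbitrarily small commanded fraction makes the cost of lane changing bounded in the length of the queue, and we determined the optimal order of that bound.

Our results have several limits. We treated only steady flows, drivers who do not discount later costs, and lane changes that do not consume capacity. We constructed equilibria for some entry costs, rather than for every prescribed entry pattern, and we do not claim uniqueness. We have also not shown that this mechanism causes the speed differences reported in~\cite{banks,munoz}. Testing this on trajectory data and extending the analysis to time varying demand are natural next steps.

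\end{document}
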